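# When Is Drift Harmless? Stable Optima in Nonstationary Top-k Bandits with Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system that offers a set of items often sees a single outcome, such as a click or a purchase, which depends nonlinearly on the items. Item values may drift while the best set stays the same. We ask when such drift is harmless.**

We consider losses in $[0,1]$ whose mean is a nondecreasing link applied to a linear score, with one subset minimizing the score in every round. If all $k$-subsets of $d$ items are allowed, an efficient algorithm has regret $\widetilde O(\kappa\sqrt{kdT})$, even when the link is unknown and changes every round. Here $\kappa$ is at most the slope ratio of the links, and equals one for convex links. Stationary instances match this rate up to logarithms when $500\le k\le d/2$ and $\kappa\le\lfloor d/k\rfloor^{k/48}$.

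If only some subsets are allowed, the answer can reverse. For one known link of slope ratio seven, there is a family of $e^{\Omega(d)}$ subsets that is as hard as the same number of unrelated arms. The logistic link with scores in $[-1,1]$ has such a family of size $\exp(\Omega(d^{1/22}))$. More generally, a known, strictly increasing Lipschitz link on $[-1,1]$ permits regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ on every family if and only if it is a polynomial.

***Index Terms*—non-stationary bandits, combinatorial bandits, generalized linear bandits, lower bounds**

## I. Introduction

A guiding principle for non-stationary bandits is that a learner should pay only for changes of the best action. This is a theorem for unstructured bandits [2], [3]. Aghamohseni, Moslemi, and Ahmadi [1] study its basic structured case. The learner picks $k$ of $d$ items and sees their noisy total loss. The losses drift, but one subset remains optimal. Under an average-separation condition, their algorithm locks in on this *stable optimum* and has regret $\widetilde O(\mathrm{poly}(d,k)\sqrt T)$.

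Linear feedback hides the value of stability, because adversarial algorithms already achieve $\widetilde O(\sqrt{kdT})$ for bounded total losses without it [4], [5]. Nonlinear feedback is different. Stationary generalized linear bandits have polynomial regret [7]. Under unrestricted drift, top-$k$ selection with a smooth non-polynomial link has minimax regret of order $\min\{T,\sqrt{d^kT}\}$ for fixed $k$ [6]. A stable optimum lies between these two cases, so it gives a real test of the principle.

We show that the principle passes this test for top-$k$ selection and fails it for general action sets. In our hard instances the best action never changes. Consequently, no algorithm for logistic bandits on arbitrary action sets has dynamic regret $\mathrm{poly}(d)\sqrt{(S+1)T}$, where $S$ counts best-action switches or the significant shifts of [3].

### A. Contributions

All results assume a stable optimum and bounded feedback.

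- **Top-$k$ selection tolerates drift of both scores and link.** We obtain regret $\widetilde O(\kappa\sqrt{kdT})$ for unknown $\kappa$-regular links, against an adaptive environment and without separation (Theorem 1). For the multinomial-logit purchase probability, stability thus lowers the rate $\sqrt{d^kT}$ of [6] to $\widetilde O(\sqrt{kdT})$.
- **The same rate is necessary without drift.** A stationary lower bound matches it up to logarithms, including the factor $\kappa$, for $500\le k\le d/2$ and $\kappa\le\lfloor d/k\rfloor^{k/48}$ (Theorem 2).
- **Exchanges suffice for polynomial regret.** Regret $\kappa\,\mathrm{poly}(d)\sqrt T$ is achievable on the bases of every real-representable matroid, including spanning trees (Theorem 3).
- **Restricted families can be exponentially hard.** Features can become useless on $e^{\Omega(d)}$ subsets for one piecewise-linear link (Theorem 4), and on $\exp(\Omega(d^{1/22}))$ subsets for the logistic link (Theorem 6).
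- **A dichotomy for links.** Among known, strictly increasing Lipschitz links on $[-1,1]$, exactly the polynomials permit regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ on every family (Theorem 5 and Corollary 2).

## II. Related Work

The closest lower bound is that of Chen, Han, and Wang [6]. They use duality to find a random parameter under which all actions but one have the same mean, and they obtain a polynomial/non-polynomial dichotomy for unrestricted drift. We adopt this strategy. Their special action only needs to be best on average, whereas ours must be best for every realization. Theorem 1 shows that their rate cannot survive this requirement on the full top-$k$ set with a regular link, so different constructions are needed.

Guarantees for non-stationary generalized linear bandits depend on how far or how often the parameter moves [8], [9]. Our lower bounds show that these quantities cannot in general be replaced by best-action switches. Suk and Agarwal [10] prove a different impossibility, for unstructured dueling bandits.

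Our top-$k$ algorithm combines the pairwise statistic of [1] with the accept/reject approach of [11]–[13]. Among these, DART [13] allows nonlinear feedback and has regret $\widetilde O(k\sqrt{kdT})$ in a related, stationary bi-Lipschitz model. Our analysis needs no fixed item means or fixed ranking.

## III. Results Overview

Fix $1\le k<d$. Let $\mathcal A$ be a known family of $k$-subsets of $[d]$, identified with their indicator vectors. In the *top-$k$ problem*, $\mathcal A$ contains all such subsets. This section gives the model and the three lemmas behind our bounds. Logarithms are natural.

### A. Timing model and stable optimum

**Assumption 1** (Non-anticipation and bounded feedback). Let $\mathcal F_{t-1}$ contain the history before round $t$. The environment chooses an $\mathcal F_{t-1}$-measurable vector $\theta_t$ and a nondecreasing link $g_t$ with values in $[0,1]$, also $\mathcal F_{t-1}$-measurable. The domain of $g_t$ is an interval containing all scores $\langle\theta_t,a\rangle$. The learner draws $a_t\in\mathcal A$ and observes only $y_t\in[0,1]$, where
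$$\mathbb E[y_t\mid\mathcal F_{t-1},a_t]=f_t(a_t),\qquad f_t(a):=g_t(\langle\theta_t,a\rangle).$$

**Assumption 2** (Stable optimum). A fixed $a^\star=\mathbf 1_{S^\star}\in\mathcal A$ minimizes $\langle\theta_t,a\rangle$ over $\mathcal A$ for every $t$.

Static and dynamic regret then coincide. We write
$$r_t:=\mathbb E[f_t(a_t)-f_t(a^\star)\mid\mathcal F_{t-1}],\qquad R_t:=\sum_{s\le t}r_s .$$

### B. Regular links

**Assumption 3** ($\kappa$-regularity). There is $\kappa\ge1$ such that, for all $t$ and all $x\le x'<z$ in the domain of $g_t$,
$$\frac{g_t(z)-g_t(x)}{z-x}\le\kappa\,\frac{g_t(z)-g_t(x')}{z-x'}.$$

This holds if the largest slope of $g_t$ is at most $\kappa$ times its smallest. It holds with $\kappa=1$ for every convex link, however flat. Two convex examples on $w\le0$ are the multinomial-logit no-purchase probability $1/(1-w)$ and the cascade no-click probability $e^w$.

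**Lemma 1** (Gain of an improving move). *Under Assumptions 2 and 3, let $a,a'\in\mathcal A$ satisfy $\langle\theta_t,a-a'\rangle\ge0$ and $\langle\theta_t,a-a^\star\rangle>0$. Then*
$$f_t(a)-f_t(a')\ge\frac{\langle\theta_t,a-a'\rangle}{\kappa\,\langle\theta_t,a-a^\star\rangle}\,\big(f_t(a)-f_t(a^\star)\big).$$

*Proof.* The claim is trivial if $a$ and $a'$ have equal scores. Otherwise apply Assumption 3 to the scores of $a^\star,a',a$. □

### C. Pairwise signal without linearity

Consider the top-$k$ problem. Call the items of $S^\star$ *good* and the others *bad*. A *boundary pair* $(i,j)$ has $i$ bad and $j$ good. Such a pair satisfies $\theta_{t,i}\ge\theta_{t,j}$ [1, Proposition 1].

Suppose $a_t$ is the union of a set $F$ and a uniform $m$-subset of a disjoint set $U$. Both sets are $\mathcal F_{t-1}$-measurable, $n=|U|$, and $0<m=k-|F|<n$. For $i,j\in U$, put
$$D_t(i,j):=\mathbb E[(a_{t,i}-a_{t,j})y_t\mid\mathcal F_{t-1}].$$

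**Lemma 2** (Signal dominates regret). *Under Assumptions 1–3, $D_t(i,j)\ge0$ for every boundary pair in $U$. If $F\subseteq S^\star\subseteq F\cup U$, then*
$$r_t\le\frac{\kappa n}{m(n-m)}\sum_{(i,j)}D_t(i,j),$$
*where the sum is over the boundary pairs in $U$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and drop $t$. Exchanging $i$ and $j$ preserves the law of $a$, so
$$D(i,j)=\mathbb E\big[\mathbf 1\{i\in a,\ j\notin a\}\,\big(f(a)-f(a-e_i+e_j)\big)\big]\ge0 .$$

Let $J$ be the number of bad items in $a$. There are $J^2$ boundary pairs with $i\in a$ and $j\notin a$. Their differences $\theta_i-\theta_j$ sum to $J\langle\theta,a-a^\star\rangle$. Lemma 1 therefore gives
$$\sum D(i,j)\ge\kappa^{-1}\,\mathbb E\big[J\,(f(a)-f(a^\star))\big].\tag{1}$$

Since $U$ contains $m$ good items, $\mathbb EJ=m(n-m)/n$ and
$$\sum_{(i,j)}(a_i-a_j)=mJ-(n-m)(m-J)=n(J-\mathbb EJ).$$
Hence $\mathrm{Cov}(J,f(a))=\frac1n\sum D(i,j)\ge0$. The expectation in (1) is thus at least $r\,\mathbb EJ$. □

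### D. Hiding a stable optimum

All our lower bounds use Bernoulli feedback with means in $[1/4,3/4]$. Let $P,P'$ be the history laws under two such mean functions $f,f'$. The chain rule for relative entropy [14] gives
$$\mathrm{KL}(P\|P')\le6\,\mathbb E_P\sum_t\big(f(a_t)-f'(a_t)\big)^2.\tag{2}$$

Let $N=|\mathcal A|\ge4$, and let $g$ map an interval containing $0$ into $[1/4,3/4]$. We say that $(\mathcal A,g)$ *hides its optimum at depth* $\gamma>0$ if there are $m_0\in[1/4,3/4]$ and distributions $(\nu_b)_{b\in\mathcal A}$ on $\mathbb R^d$ with the following properties.

- **(H1)** For $\theta\sim\nu_b$, all scores lie in the domain of $g$, and $b$ has the smallest score.
- **(H2)** The mean $F_b(a):=\mathbb E_{\theta\sim\nu_b}\,g(\langle\theta,a\rangle)$ satisfies $F_b(b)=m_0-\gamma$, and $|F_b(a)-m_0|\le\gamma/\sqrt N$ for $a\ne b$.

**Lemma 3** (A hidden optimum makes features useless). *Suppose $(\mathcal A,g)$ hides its optimum at depth $\gamma$. For every $T$ and every learner that knows $g$, some deterministic sequence $\theta_1,\dots,\theta_T$ with a stable optimum gives*
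$$\mathbb E[R_T]\ge\tfrac14\min\big\{\gamma T,\ \sqrt{NT}/10\big\}.$$
*If $T\le N/25$, the sequence can be taken in the support of one $\nu_b$.*

*Proof.* Choose $w\in(0,1]$ with $w\gamma=\min\{\gamma,\sqrt{N/T}/10\}$. Since $\gamma\le1/2$, we have $w=1$ when $T\le N/25$. Draw $b$ uniformly. Independently in each round, draw $\theta_t\sim\nu_b$ with probability $w$, and set $\theta_t=0$ otherwise.

Let $P_b$ be the history law given $b$. Let $P_0$ be the law under the constant mean $(1-w)g(0)+wm_0$. By (2), the average of $\mathrm{KL}(P_0\|P_b)$ over $b$ is at most $12Tw^2\gamma^2/N\le0.12$. By Pinsker's inequality, the expected fraction of rounds spent on $b$ is at most $1/N+\sqrt{0.06}<1/2$.

Every other round costs at least $w\gamma/2$ in expectation. Averaging over $b$ and the parameters yields a deterministic sequence. □

Ignoring the features gives regret $O(\min\{T,\sqrt{NT}\})$ [15], so Lemma 3 is tight for constant $\gamma$.

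## IV. Algorithm

Swap-Lock keeps a set $F$ of accepted items and a set $U$ of undecided items. The symbols $n=|U|$ and $m=k-|F|$ always denote current values. The statistics are reset whenever $m(n-m)$ halves.

Let $L:=\log(d^2T^2/\delta)$. A phase that starts with $n=\bar n$ and $m(n-m)=P$ uses the threshold
$$\beta(\tau):=\frac{6\sqrt{P\tau L}}{\bar n}+2L\tag{3}$$
after its $\tau$-th round.

**Algorithm 1** Swap-Lock

```
Input: d, k, horizon T, confidence δ in (0,1)
F ← ∅, U ← [d]
while 0 < m < n do                                ▷ new phase
    P ← m(n−m), n̄ ← n, τ ← 0, Z_i ← 0 for i in U
    while m(n−m) > P/2 do
        play a = F ∪ (uniform m-subset of U), observe y
        τ ← τ+1, Z_i ← Z_i + a_i y for i in U
        while 0 < m < n and max_U Z − min_U Z > 2β(τ) do
            order U so that Z_(1) ≤ … ≤ Z_(n)
            if Z_(n) − Z_(m) > β(τ) then delete item (n) from U
            else move item (1) from U to F
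play F (if m = 0) or F ∪ U (if m = n) from now on ▷ lock-in
```

The run ends after round $T$. Each round needs one sort and takes $O(d\log d)$ time. Neither $\kappa$ nor the links are inputs.

## V. Regret Analysis

### A. Main regret bound and lock-in

**Theorem 1** (Regret of Swap-Lock). *Consider the top-$k$ problem under Assumptions 1–3. With probability at least $1-\delta$, Swap-Lock always satisfies $F\subseteq S^\star\subseteq F\cup U$, and*
$$R_t\le B\sqrt t\quad\text{for all }t\le T,\qquad B:=114\,\kappa\sqrt{k(d-k)L}.$$

*Proof.* *Step 1 (concentration).* Both $m$ and $n-m$ are nonincreasing. In every round of a phase their product exceeds $P/2$, so $n>\bar n/2$. For distinct undecided $i,j$, the conditional variance of $(a_{t,i}-a_{t,j})y_t$ is therefore at most
$$\frac{2m(n-m)}{n(n-1)}\le\frac{16P}{\bar n^2}.$$

Freedman's inequality [16] applies to martingale differences bounded by $2$ whose conditional variances sum to at most $V$. It bounds their absolute sum by $\sqrt{2VL}+4L/3$, except with probability $2e^{-L}$. Apply it conditionally on the start of a phase, setting the differences to zero once the phase ends or either item is decided.

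Take a union bound over starting times, lengths, and unordered pairs. With probability at least $1-\delta$, whenever $i$ and $j$ are undecided in the $\tau$-th round of a phase,
$$\Big|Z_i-Z_j-\sum D_t(i,j)\Big|\le\beta(\tau)\tag{4}$$
after that round, where the sum covers the phase so far. Assume this event.

*Step 2 (all decisions are correct).* By Lemma 2 and (4), the statistic of a good item never exceeds that of a bad item by more than $\beta(\tau)$. Suppose all decisions so far are correct, so that $U$ has exactly $m$ good items.

If a deleted item $(n)$ were good, one of $(1),\dots,(m)$ would be bad. This contradicts $Z_{(n)}-Z_{(m)}>\beta(\tau)$. If item $(1)$ is accepted, then $Z_{(m)}-Z_{(1)}>\beta(\tau)$. Were it bad, one of $(m+1),\dots,(n)$ would be good, which is again a contradiction.

*Step 3 (one phase).* Consider the first $\tau$ rounds of a phase and one of its $P$ boundary pairs. Just before the last of these rounds in which both items are undecided, $Z_i-Z_j\le2\beta(\tau)$. That round adds at most $1$. By (4), the pair's total signal is at most $3\beta(\tau)+1\le4\beta(\tau)$.

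Lemma 2 and $\bar n\le2P$ now bound the regret of these rounds by
$$\frac{2\kappa\bar n}{P}\cdot P\cdot4\beta(\tau)\le48\kappa\sqrt{P\tau L}+32\kappa PL .$$
If $\tau\ge PL$, this is at most $80\kappa\sqrt{P\tau L}$. If $\tau<PL$, the regret is at most $\tau\le\sqrt{P\tau L}$.

*Step 4 (all phases).* The values of $P$ sum to at most $2k(d-k)$. There is no regret after lock-in. Cauchy–Schwarz gives $R_t\le80\kappa\sqrt{2k(d-k)tL}$. □

Taking $\delta=1/(2T)$ gives $\mathbb E[R_T]=O(\kappa\sqrt{kdT\log(dT)})$. A separation condition like that of [1] turns this into a lock-in guarantee.

**Corollary 1** (Lock-in). *Let $\gamma_t:=\min_{a\ne a^\star}(f_t(a)-f_t(a^\star))$. Suppose $\sum_{s\le t}\gamma_s\ge t\bar\gamma-C$ for all $t\le T$, where $\bar\gamma>0$ and $C\ge0$. On the event of Theorem 1, at most $4B^2/\bar\gamma^2+2C/\bar\gamma$ rounds precede lock-in, and $R_T\le3B^2/\bar\gamma+C$.*

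*Proof.* Before lock-in, $a^\star$ is played with probability at most $1/2$, so $r_s\ge\gamma_s/2$. After $t$ such rounds,
$$t\bar\gamma-C\le2B\sqrt t\le t\bar\gamma/2+2B^2/\bar\gamma .$$
This bounds $t$. Substituting into $R_T\le B\sqrt t$ bounds the regret. □

### B. A matching lower bound without drift

**Theorem 2** (Stationary lower bound). *Let $500\le k\le d/2$, $q=\lfloor d/k\rfloor$, and $1\le\kappa\le q^{k/48}$. For every $T$ there is a known link of slope ratio $\kappa$ such that every top-$k$ learner has*
$$\mathbb E[R_T]\ge c\min\{T,\kappa\sqrt{kdT}\}$$
*for some constant parameter $\theta_t\equiv\theta$. Here $c>0$ is absolute.*

*Proof.* Take disjoint groups $G_1,\dots,G_k$ of size $q$. Form $S^\star$ from independent uniform items $J_l\in G_l$. We bound the average regret, so we may assume a deterministic learner.

Put $o(a)=|a\cap S^\star|$, $c_1=10^{-5}$, and $\Delta=\min\{1/(4\kappa k),\,c_1\sqrt{q/T}\}$. Define
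$$f^0(a)=\tfrac12-\Delta\,o(a),\qquad f(a)=f^0(a)-(\kappa-1)\Delta\,\big(o(a)-\tfrac{3k}4\big)_+ .$$
The instance is $f$. It has $\theta=-\mathbf 1_{S^\star}$ and slopes $\Delta$ and $\kappa\Delta$. Call $a$ *close* if $o(a)>3k/4$.

*Step 1 (information under $f^0$).* Let $H$ be the history under $f^0$. Fix $l$ and the other items $J_{-l}$. Let $P_j$ be the law of $H$ when $J_l=j$, and let $P_0$ be its law when $G_l$ has no good item.

Halt the learner just before $\sum_t|a_t\cap G_l|$ would exceed $1000T$. By (2), the halted laws have average divergence $\mathrm{KL}(P_0\|P_j)$ at most $6000c_1^2$. For the original laws it follows that
$$\frac1q\sum_j\mathrm{TV}(P_j,P_0)\le\sqrt{3000}\,c_1+\mathbb P\Big(\sum_t|a_t\cap G_l|>1000T\ \Big|\ J_{-l}\Big).$$
The $k$ counts sum to at most $kT$. Averaged over $J_{-l}$ and $l$, the right side is thus at most $\varepsilon:=0.0016$.

Let $\bar P$ be the average of the $P_j$. We have $P_j\le q\bar P$, and $x\log x\le(1+\log q)(x-1)$ on $[1,q]$. Hence $\mathrm{KL}(P_j\|\bar P)\le3\log q\cdot\mathrm{TV}(P_j,\bar P)$. Independence of the $J_l$ and the triangle inequality give
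$$I(S^\star;H)\le\sum_lI(J_l;H\mid J_{-l})\le6\varepsilon k\log q .$$

*Step 2 (close actions are rare).* By the Chernoff–Hoeffding bound, a fixed action is close with probability at most $e^{-k\,\mathrm{kl}(3/4,\,1/q)}\le q^{-k/6}$, where $\mathrm{kl}$ is binary relative entropy. Let $E$ be the event that at least $Tq^{-k/12}$ plays are close. If $H$ were independent of $S^\star$, Markov's inequality would bound its probability by $q^{-k/12}$. Fano's inequality then gives, under $f^0$,
$$\mathbb P(E)\le\frac{I(S^\star;H)+\log2}{(k/12)\log q}\le72\varepsilon+\frac{12}k\le\frac14 .$$

*Step 3 (passing to $f$).* Given $S^\star$, halt just before the play that would cause $E$. The functions $f$ and $f^0$ differ only on close actions, and by at most $\kappa\Delta k$. Since $k^2q\le q^{k/24}$ for $k\ge500$, the halted laws have divergence at most
$$6c_1^2\kappa^2k^2q\cdot q^{-k/12}\le6c_1^2 .$$
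Thus $\mathbb P(E)\le1/2$ under $f$. Outside $E$, at least $T/2$ plays are not close, and each costs at least $\kappa\Delta k/4$. The average regret is at least $\kappa\Delta kT/16$, and $k\sqrt q\ge\sqrt{kd/2}$. □

In this range, the stationary and stable-optimum minimax regrets differ by a factor of at most $O(\sqrt{\log(dT)})$.

### C. Matroid constraints

The next algorithm runs EXP4 [17] with the variance bound of [18]. It plays a stationary distribution, as in swap-regret algorithms [19]. It stores one weight per action, so it is not efficient.

**Theorem 3** (Real-representable matroids). *Let $\mathcal A$ be the bases of a rank-$k$ matroid representable over $\mathbb R$. Under Assumptions 1–3, an algorithm that knows neither $\kappa$ nor the links achieves*
$$\mathbb E[R_T]\le3\kappa k^{5/2}\sqrt{dT\log d}.$$

*Proof.* *Step 1 (exchanges).* Fix bases $a,b$. Work modulo the span of $a\cap b$, and let the invertible matrix $M$ express the vectors of $a\setminus b$ in the basis $b\setminus a$. Join $i\in a\setminus b$ to $j\in b\setminus a$ if $M_{ji}(M^{-1})_{ij}\ne0$. For each such edge, both $a-e_i+e_j$ and $b+e_i-e_j$ are bases.

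The numbers $M_{ji}(M^{-1})_{ij}$ sum to $1$ at every vertex. Summing over a connected component shows that its two sides have equal size.

Choose a spanning forest, which has fewer than $2k$ edges. Then
$$a-b=\sum_{ij\text{ in the forest}}c_{ij}(e_i-e_j),\qquad|c_{ij}|\le k.\tag{5}$$
Here $c_{ij}$ is the number of $a$-vertices minus the number of $b$-vertices in the subtree containing $i$ after the edge is deleted.

Let the Markov kernel $K_b$ move $a$ to $a-e_i+e_j$ with probability $1/(2k)$ for each forest edge, and stay at $a$ otherwise. If $b=a^\star$, every edge has $\theta_{t,i}\ge\theta_{t,j}$. By (5) and Lemma 1,
$$f_t(a)-(K_{a^\star}f_t)(a)\ge\frac{f_t(a)-f_t(a^\star)}{2\kappa k^2}.\tag{6}$$
Also, $\sum_{a'}\max_bK_b(a,a')\le1+k(d-k)/(2k)\le d$.

*Step 2 (learning the kernel).* Let $\pi_t(b)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(b))$. Draw $a_t$ from a stationary distribution $p_t$ of $\sum_b\pi_t(b)K_b$, and set
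$$\hat\ell_t(b)=y_t\,\frac{(p_tK_b)(a_t)}{p_t(a_t)} .$$
Stationarity gives $p_t\ge\pi_t(b)\,p_tK_b$, so this estimate is unbiased for $\langle p_tK_b,f_t\rangle$. It also gives $\langle\pi_t,\hat\ell_t\rangle=y_t$ and
$$\mathbb E\big[\langle\pi_t,\hat\ell_t^2\rangle\mid\mathcal F_{t-1}\big]\le\sum_{a'}\max_b\,(p_tK_b)(a')\le d .$$
The exponential-weights inequality for nonnegative losses yields
$$\mathbb E\sum_t\langle p_t,f_t-K_{a^\star}f_t\rangle\le\frac{\log|\mathcal A|}\eta+\frac{\eta dT}2 .$$
Use $\log|\mathcal A|\le k\log d$, optimize $\eta$, and apply (6). □

## VI. Hardness for Restricted Families

The upper bounds rely on small exchanges that never hurt. We now build families whose optimum can be hidden.

### A. Exponentially many unrelated arms

**Theorem 4** (Exponential lower bound). *There is a fixed piecewise-linear link of slope ratio $7$ with the following property. For every even $d\ge1000$, some family of $N=\lfloor e^{d/512}\rfloor$ subsets of size $d/2$ hides its optimum at depth $1/4$. Its stable-optimum minimax regret is therefore $\Theta(\min\{T,\sqrt{NT}\})$.*

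*Proof.* Split $[d]$ into $k=d/2$ pairs. Form $N$ independent sets by choosing a uniform item from each pair. For two of them, Hoeffding's inequality shows that
$$|b\setminus a|/k\in[7/16,\,9/16]$$
except with probability $2e^{-k/128}$. By a union bound, some family has this property for all distinct $a,b$.

On $[0,9/16]$ define
$$g(w)=\frac14+\frac w3+\frac{\chi(w)}4,$$
where $\chi=0$ for $w\le5/16$, $\chi=1$ for $w\ge7/16$, and $\chi$ is linear in between. The slopes are $1/3$ and $7/3$.

Given $b$, put $v(a)=|b\setminus a|/k$. Draw $i$ uniformly from $b$ and use the score
$$\langle\theta,a\rangle=v(a)-\tfrac14\mathbf 1\{i\notin a\}.$$
This is linear in $a$, because all actions have the same size.

The score of $b$ is $0$. Any other action has its score in $[3/16,5/16]$ if $i\notin a$, and in $[7/16,9/16]$ if $i\in a$. This proves (H1). Since $\mathbb P(i\notin a)=v(a)$, every $a\ne b$ has
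$$F_b(a)=\frac14+\frac{v(a)-v(a)/4}3+\frac{1-v(a)}4=\frac12,$$
whereas $F_b(b)=1/4$. □

With this same link, Theorem 1 gives regret $\widetilde O(d\sqrt T)$ when all $d/2$-subsets are allowed.

### B. Every non-polynomial link is hard

Set $\deg g=\infty$ if $g$ is not a polynomial. The proof below uses the Chebyshev approximation of a conjunction, as in [20].

**Theorem 5** (The degree determines the exponent). *Let $g:[-1,1]\to[1/4,3/4]$ be strictly increasing and Lipschitz, and let $p$ be an integer with $1\le p\le\deg g$. There are $k$ and $c>0$, depending only on $g$ and $p$, such that for all large $d$ some family of $k$-subsets of $[d]$ has stable-optimum minimax regret at least*
$$c\min\{T,\sqrt{d^pT}\}\qquad\text{for every }T .$$

*Proof.* *Step 1 (a nonzero difference).* For uniform $\xi\in\{\pm1\}^p$, define
$$G(w)=\mathbb E\,g\Big(w+\lambda\sum_j\xi_j\Big),\qquad Q(w)=\mathbb E\Big[\prod_j\xi_j\cdot g\Big(w+\lambda\sum_j\xi_j\Big)\Big].$$
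We can choose $w_0\in(-1,1)$, $\eta=(1-|w_0|)/2$, and $0<\lambda\le\eta/(8p)$ so that $Q(w_0)\ne0$. Otherwise all small $p$-th central differences of $g$ would vanish on each compact subinterval. The $p$-th distributional derivative would then be zero, forcing $\deg g<p$.

*Step 2 (actions).* Let $D$ be a large integer, fixed in Step 3, and let $s=pD$. Actions are strings $x\in[q]^s$. Their coordinates are the indicators $\mathbf 1\{x_I=u\}$, for $I\subseteq[s]$ with $|I|\le D$ and $u\in[q]^I$.

All actions have the same size $k\le2^s$, and the dimension is at most $2^sq^D$. Take $q=\lfloor(d/2^s)^{1/D}\rfloor$ and pad with zeros. Then $N=q^s=\Omega_{p,D}(d^p)$. Every sum of functions of at most $D$ symbols is a linear score.

Fix $b$, and split $[s]$ into $p$ blocks of size $D$. Let $h_j$ be the Hamming distance between $x$ and $b$ in block $j$, and let $|h|=\sum_jh_j$. With $\mathsf T_D$ the Chebyshev polynomial, set
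$$v(r)=\mathsf T_D\Big(\frac{s+1-2r}{s-1}\Big)\Big/\mathsf T_D\Big(\frac{s+1}{s-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt s+1}{\sqrt s-1}\big)^D$. Thus $v(0)=1$, and $|v(r)|\le\rho:=2e^{-2\sqrt{D/p}}$ for $1\le r\le s$.

*Step 3 (the correction).* Define $H$ on $\{0,\dots,D\}^p$ by $H(0)=0$ and
$$H(h)=\frac{G(w_0)-G(w_0-\eta v(|h|))}{Q(w_0-\eta v(|h|))}\qquad(h\ne0).$$
As $G$ is Lipschitz and $Q$ is continuous, $H$ is well defined for large $D$ and $|H|=O_{g,p}(\rho)$. Since $(D+1)^p\rho\to0$, we can fix $D$ with $\rho\le1/8$ and $\sum_h|H(h)|\le1$.

We next construct random functions $u_j:\{0,\dots,D\}\to\{\pm1\}$. Let $\omega_1,\dots,\omega_p$ be independent uniform signs. Select a vector $h'$ with probability $|H(h')|$. Set $u_j(h'_j)=1$ and $u_j=\omega_j$ elsewhere, and multiply $u_1$ by the sign of $H(h')$. With the remaining probability, set $u_j\equiv\omega_j$. Then
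$$\mathbb E\prod_ju_j(h_j)=H(h).\tag{7}$$

*Step 4 (the scores).* Independently draw $\xi$ uniformly among sign vectors with product $1$. Use the linear score
$$w_0-\eta v(|h|)+\lambda\sum_j\xi_ju_j(h_j)\in[-1,1].$$
It is at most $w_0-7\eta/8$ at $b$, and at least $w_0-\eta/4$ elsewhere. This proves (H1).

Given the $u_j$, the vector $(\xi_ju_j(h_j))_j$ is uniform among sign vectors with product $\prod_ju_j(h_j)$. By (7),
$$F_b(x)=G(w_0-\eta v(|h|))+H(h)\,Q(w_0-\eta v(|h|)).$$
This equals $G(w_0)$ for $x\ne b$. At $b$ it equals $G(w_0-\eta)<G(w_0)$. The depth does not depend on $d$, so Lemma 3 completes the proof. □

**Corollary 2** (Dichotomy). *Let $g$ be known and as in Theorem 5. The following are equivalent:*

1. *There are $C,\epsilon>0$ such that regret $Cd^CT^{1-\epsilon}$ is achievable under a stable optimum, for all $d,k,T$ and all families of $k$-subsets.*
2. *The link $g$ is a polynomial.*

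*Proof.* If $\deg g=p<\infty$, the loss is linear in $a^{\otimes p}$, as observed in [6]. The algorithm of [4] then has regret $O(\sqrt{d^pT\log|\mathcal A|})$, and $\log|\mathcal A|\le d$. Otherwise apply Theorem 5 with $p>C/\epsilon$ and $T=d^p$, and let $d\to\infty$. □

The corollary also covers links with values in $[0,1]$. Indeed, Lemma 3 applies to such a link after shrinking $w$ by a constant factor and changing the constant in (2), because $0<g(0)<1$. For a link of degree $p$, the upper bound matches Theorem 5 up to $O_{g,p}(\sqrt{\log d})$.

### C. The logistic link

For $\sigma(w)=1/(1+e^{-w})$ we prove much more than a superpolynomial bound. Put $\phi=\sigma-\frac12$, so that $\phi(w)=\frac12\tanh(w/2)$.

We use two classical inequalities [21]. Let a polynomial of degree at most $s$ be bounded by $M$ on $[-W,W]$. Its derivative is bounded by $s^2M/W$ on that interval (Markov), and by $sM/W$ at zero (Bernstein).

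**Lemma 4** (A flat logistic mixture). *Let $s\ge1$ be an integer, $W=112s^5$, and $\Omega=[-\frac14,\frac14]\times[-W,W]$. Some distribution of $(\alpha,u)\in\Omega$ satisfies*
$$\mathbb E\,\phi\big(\alpha+uz(1-z)-z/2\big)=O(z^{s+1})\qquad(z\to0).$$

*Proof.* Work with real power series modulo $z^{s+1}$, and write $v=z(1-z)$. For a linear functional $\Lambda$ on this space, define the seminorm
$$\|\Lambda\|:=\max_{(\alpha,u)\in\Omega}\big|\Lambda[\phi(\alpha+uv)]\big|.$$
For a series $h$, let $h\Lambda$ be the functional $f\mapsto\Lambda[hf]$. Steps 1–3 show that every $\Lambda$ satisfies
$$\|v\Lambda\|\le\|\Lambda\|/4.\tag{8}$$

*Step 1 (derivatives).* Let $M=\|\Lambda\|$, $\tau=\tanh(\alpha/2)$, and $\psi=\tanh(uv/2)$. Then
$$\phi(\alpha+uv)=\frac{\tau+\psi}{2(1+\tau\psi)}.$$
Since $\psi^{s+1}=0$, this is a polynomial in $\tau$ of degree at most $s+1$. Its derivative at $\tau=0$ is $2\phi'(uv)$. As $\tanh(1/8)>1/9$, Bernstein's inequality gives $|\Lambda[\phi'(uv)]|\le9sM$ for $|u|\le W$.

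The function $\Lambda[\phi'(uv)]$ is a polynomial in $u$ of degree at most $s$. Applying Markov's inequality twice gives
$$\big|\Lambda[v^2\phi'''(uv)]\big|\le9s^5M/W^2\qquad(|u|\le W).\tag{9}$$

*Step 2 (recovering $\phi'$ from $\phi'''$).* Let $\zeta_o(r)=\sum_{n\text{ odd}}n^{-r}$. The expansion $\phi(w)=\sum_{n\text{ odd}}2w/(w^2+\pi^2n^2)$ gives
$$\phi'(w)=\sum_{j\ge0}\frac{(-1)^j\,2(2j+1)\,\zeta_o(2j+2)}{\pi^{2j+2}}\,w^{2j}.$$
The ratio of the coefficients of $w^{2j}$ in $\phi'$ and $\phi'''$ is therefore
$$\frac{-\pi^2\,\zeta_o(2j+2)}{(2j+2)(2j+3)\,\zeta_o(2j+4)}
=-\pi^2\int_0^1t^{2j}\,t(1-t)\,dt\cdot\sum_{n\text{ odd}}\frac{n^{-2j}}{n^2}\cdot\sum_{n\text{ odd}}\frac{\mu(n)\,n^{-2j}}{n^4},$$
where $\mu$ is the Möbius function.

Each of the three factors is the $2j$-th moment of a finite signed measure on $[0,1]$. Let $\nu$ be their multiplicative convolution. Its total variation is at most $\frac{\pi^2}6\zeta_o(2)\zeta_o(4)<3$, and coefficientwise
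$$\phi'(w)=\int_0^1\phi'''(tw)\,d\nu(t).$$
By (9), $|\Lambda[v^2\phi'(uv)]|\le27s^5M/W^2$ for $|u|\le W$.

*Step 3 (integration).* Integrating in $u$ from $0$, and using $\phi(0)=0$, gives $|\Lambda[v\phi(uv)]|\le27s^5M/W$. Markov's inequality also gives
$$\big|\partial_\alpha\Lambda[v\phi(\alpha+uv)]\big|=\big|\partial_u\Lambda[\phi(\alpha+uv)]\big|\le s^2M/W .$$
Hence $\|v\Lambda\|\le28s^5M/W=M/4$, which is (8).

*Step 4 (separation).* Suppose the lemma fails. Then $0$ lies outside the compact convex hull of the series $\phi(\alpha+uv-z/2)$. Some functional $\Lambda$ is therefore strictly positive on all of them.

Near zero, $z=(1-\sqrt{1-4v})/2=vC(v)$, where $C$ is the Catalan generating function. Its coefficients are nonnegative, and $C(1/4)=2$. By (8), $\|(C(v)/2)^j\Lambda\|\le\|\Lambda\|$ for all $j$. Taylor's formula reads
$$\phi(\alpha+uv-z/2)=\sum_{j=0}^s\frac{(-C(v)/2)^j}{j!}\,\partial_u^j\phi(\alpha+uv).$$
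Applying Markov's inequality $j$ times to the $j$-th term yields
$$\big|\Lambda[\phi(\alpha+uv-z/2)]-\Lambda[\phi(\alpha+uv)]\big|\le(e^{s^2/W}-1)\|\Lambda\|\le\|\Lambda\|/2 .$$
Since $\phi$ is odd and $\Omega$ is symmetric, $\Lambda[\phi(\alpha+uv)]=-\|\Lambda\|$ at some point of $\Omega$. At that point $\Lambda[\phi(\alpha+uv-z/2)]\le0$, a contradiction. □

**Theorem 6** (Logistic bandits with a stable optimum). *There is an absolute $c>0$ such that, for all large $d$, some family of $N\ge\exp(cd^{1/22})$ equal-size subsets of $[d]$ has the following property. With the known link $\sigma$ and all scores in $[-1,1]$, its stable-optimum minimax regret is $\Theta(\min\{T,\sqrt{NT}\})$ for every $T$.*

*Proof.* Take $s\ge9$, $\rho=1/(24W)$, and $n=\lceil3s/\rho^2\rceil$. Hoeffding's inequality and a union bound give $N=2^s$ vectors in $\{\pm1\}^n$ whose pairwise inner products are at most $\rho n$ in absolute value.

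Represent $x$ by the signs $x_i$ and $x_ix_j$, and encode each sign by choosing one of two items. This gives equal-size subsets in dimension $2(n+n^2)=O(s^{22})$. Take the largest $s$ for which this is at most $d$, and pad with zeros.

Given $b$, put $z=\langle x,b\rangle/n$. Draw $(\alpha,u)$ from Lemma 4 and use the score $\alpha+uz(1-z)-z/2$. It is quadratic in $x$, so it is linear in the encoding.

At $b$ we have $z=1$, and the score is $\alpha-1/2$. Every other action has $|z|\le\rho$, so its score is within $3W\rho=1/8$ of $\alpha$. This proves (H1). It also gives $F_b(b)=\frac12-\gamma$, where $\gamma\ge\frac12-\sigma(-\frac14)>\frac1{17}$.

For complex $|z|\le2\rho$, the score has modulus below $1/2$. The mixture in Lemma 4 is therefore analytic and bounded by $1$ on that disc. Its Taylor coefficients vanish through order $s$. Cauchy's estimates give, for $x\ne b$,
$$\big|F_b(x)-\tfrac12\big|\le\sum_{j>s}2^{-j}=2^{-s}\le\gamma/\sqrt N .$$
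Thus (H2) holds, and Lemma 3 applies. □

*Remark 1.* Near-ties do not cause this hardness. In Theorems 4–6, every parameter in the support of $\nu_b$ makes $b$ uniquely optimal, with a gap bounded below independently of $d$. Regret is therefore linear for $T\le N/25$ even under separation in every round.

*Remark 2.* Theorem 6 bounds the scores and allows Euclidean norms to grow with $d$. In Theorem 5, the norms of the actions and parameters can be bounded in terms of $g$ and $p$ alone, because each score is a fixed function of the $s$ indicators $\mathbf 1\{x_i=b_i\}$.

## VII. Conclusion

For top-$k$ selection with regular links, a stable optimum gives regret $\widetilde O(\kappa\sqrt{kdT})$, which is already necessary without drift in the range of Theorem 2. On restricted families, the same assumption can leave the learner with exponentially many unrelated arms. Among known, strictly increasing Lipschitz links on $[-1,1]$, only polynomials avoid a superpolynomial cost on every family.

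We have not classified all action sets. General matroids, paths, and perfect matchings remain open. We also do not claim that the power of $k$ in Theorem 3 or the exponent $1/22$ in Theorem 6 is optimal.

## Appendix A: Notation Summary

- $d,k,T$: number of items, subset size, and horizon.
- $\mathcal A$, $N$: the action family and its size.
- $\theta_t,g_t,f_t$: parameter, link, and mean loss in round $t$.
- $a^\star=\mathbf 1_{S^\star}$: the stable optimum.
- $\kappa$: regularity constant of the links.
- $r_t,R_t$: conditional expected regret in round $t$, and its running sum.
- $F,U$: accepted and undecided items, with $n=|U|$ and $m=k-|F|$.
- $D_t(i,j)$: expected pairwise signal.
- $\nu_b,F_b$: a parameter distribution with optimum $b$, and its mean loss.
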